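\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\usepackage{enumerate}
\usepackage{booktabs}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newtheorem{mylemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cond}{\,|\,}
\newcommand{\nl}[1]{\|#1\|}

\begin{document}

\title{The optimal cost exponent of adaptive pair sampling in binomial random intersection graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Adaptive sampling in random intersection graphs}
\institute{}
\maketitle

\begin{abstract}
A binomial random intersection graph gives each of $n$ nodes each of $m$ attributes with probability $p$, and links nodes which share an attribute. This paper asks how many node pairs must be inspected to estimate the attribute intensity $mp$, when every pair may be chosen using all earlier observations. We assume that $m$ is large, that $mp^2$ is bounded, that $np$ is bounded away from zero, and that $m$ and $p$ are known up to bounded factors. Let $q$ be the link probability and let $\log p/\log q \to a$. We prove that the answer is $q^{\gamma(a)}\max\{1/p,1/q\}$ up to a factor $p^{o(1)}$, for an explicit function $\gamma$ which has nine linear pieces on $(1,4)$ and vanishes elsewhere. Below this budget no sampling scheme can tell the graph from an Erd\H{o}s--R\'enyi graph. Above it three rounds of sampling suffice, with a moment estimator based on degrees, triangles, or cliques of five, six or seven nodes, depending on $a$. Adaptivity lowers the cost exponent if and only if $1<a<4$.
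\end{abstract}

\keywords{random intersection graph, adaptive sampling, moment estimator, query complexity, network motif, overlapping communities}

\section{Introduction}

In a random intersection graph every node holds a random set of attributes, and the holders of each attribute form a clique. The resulting network is a union of overlapping communities. The attributes are hidden, so the community structure has to be inferred from the links, and usually only a small part of these can be examined.

The binomial model $G(n,m,p)$ of \cite{KSS} has $n$ nodes and $m$ attributes, and each node holds each attribute with probability $p$. Its link probability $q$ is easy to estimate. The parameter which describes the communities is the attribute intensity $\mu=mp$. For $m$ of order $n$ and $p$ of order $1/n$, Karjalainen and Leskel\"a \cite{KL} gave two consistent estimators of $\mu$, one using triangles and one using degrees. Their data is the subgraph induced by $n_0\gg n^{2/3}$ nodes chosen independently of the graph, and they left general sampling schemes for further study. An observer who is free to choose a scheme can follow links and concentrate on promising places. It is then no longer clear how much must be observed, nor whether degrees and triangles are the right things to look at.

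In this paper we answer these questions, at the level of exponents, for all schemes which learn about the graph by inspecting node pairs at unit cost. We allow any parameters with $m\gg1$, $mp^2=O(1)$ and $np$ bounded away from zero, and as in \cite{KL} we regard their orders of magnitude as known. The optimal cost depends on $a=\lim\log p/\log q$ in an unexpectedly intricate way. For $a\le1$ and for $a\ge4$, a nonadaptive estimator based on degrees has the optimal cost exponent. In between, adaptive schemes are cheaper by a power of $p$. The optimal exponent is attained by triangles up to $a=8/3$, then by 5-cliques, by 6-cliques, and finally by 7-cliques. The main work is the lower bound, which holds for every scheme with any number of rounds and unlimited computation.

Earlier work on estimation concerns samples chosen independently of the graph. The estimators of \cite{KL} were extended to thinned communities in \cite{KLL}, and minimax rates for counting motifs from random node samples were found in \cite{KW}. For a fully observed graph, the question of when $G(n,m,p)$ can be told from an Erd\H{o}s--R\'enyi graph was studied in \cite{FSS,KLN}, and Brennan, Bresler and Nagaraj \cite{BBN} located the transition near $m=n^3$. Adaptive inspection has been studied for finding cliques in Erd\H{o}s--R\'enyi graphs \cite{CFGH,FGNRT,Cost} and for detecting a single planted clique \cite{RS}. To our knowledge, the adaptive cost has not previously been determined for random intersection graphs.

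Several ingredients are borrowed. Viewing the model as a Poisson collection of cliques planted in an Erd\H{o}s--R\'enyi graph follows \cite{KLN,BBN}, and signed subgraph counts come from \cite{BDER}. Our three-round scheme is a version of the clique search of Conlon, Fox, Grinshpun and He \cite{CFGH}, who also bound subgraph counts by removing the links discovered last. The new steps are a bound on signed counts which survives adaptive selection, and a bound on discovered subgraphs in terms of vertex covers which is sharp enough to match the estimators for every $a$.

Section~\ref{sec:Model} defines the model and the sampling schemes, and Section~\ref{sec:Results} states the results and the estimators. Section~\ref{sec:Proofs} contains the proofs, and Section~\ref{sec:Conclusions} lists what remains open.

\section{Model description}
\label{sec:Model}

\subsection{Binomial random intersection graph}

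Let $V_1,\dots,V_n$ be independent random subsets of $\{1,\dots,m\}$, each containing every element independently with probability $p$. The graph $G=G(n,m,p)$ has adjacency indicators $A_{uv}=1(V_u\cap V_v\ne\emptyset)$ for $u\ne v$. We write
\[
 \mu=mp,\qquad \theta=mp^2,\qquad q=1-(1-p^2)^m,\qquad r=1/q.
\]
The Erd\H{o}s--R\'enyi graph with link probability $q$ is denoted by $G(n,q)$.

\subsection{Parameter regimes}

All parameters depend on a scale parameter which tends to infinity.\footnote{We write $f\ll g$ for $f/g\to0$, $f\sim g$ for $f/g\to1$, $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ for $f\lesssim g\lesssim f$.} We assume that
\begin{equation}
 \label{eq:Regime}
 m\gg1,\qquad mp^2\lesssim1,\qquad \frac{\log p}{\log q}\to a\in[1/2,\infty].
\end{equation}
The first two conditions imply that $p\to0$, that $q\asymp\theta$, and that $q$ stays away from one. The third then always holds along a subsequence. The balanced sparse regime of \cite{KL} has $a=1$, and dense graphs have $a=\infty$.

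\subsection{Adaptive pair sampling}

A \emph{scheme with budget $Q$} inspects at most $Q$ node pairs one after another, and learns for each whether it is a link. The next pair may depend on all earlier answers and on independent randomness. The \emph{transcript} is the list of inspected pairs and answers. A scheme has $k$ \emph{rounds} if it inspects $k$ batches of pairs, each chosen using only the answers to earlier batches. It is \emph{nonadaptive} if it has one round. An induced subgraph on $n_0$ nodes costs $\binom{n_0}{2}$ inspections. Star and snowball sampling are covered when each neighbour list is charged as $n-1$ inspections.

The scheme and the estimator $\hat\mu$ may depend on a nominal sequence $(n,m,p)$. We call them \emph{consistent} if $\hat\mu/(m'p')\to1$ in probability under $G(n,m',p')$ for all sequences $m'\asymp m$ and $p'\asymp p$.

\section{Main results}
\label{sec:Results}

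\subsection{Optimal sampling cost}

Let $\gamma$ be the continuous function in Table~\ref{tab:Gamma}, and define
\[
 Q_0=\max\{1/p,\,1/q\},\qquad Q_*=q^{\gamma(a)}Q_0 .
\]

\begin{table}[h]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Range of $a$ & $\gamma(a)$ & Statistic used \\
\midrule
$[1/2,\,1]$ & $0$ & degrees \\[.7ex]
$(1,\,2]$ & $(a-1)/2$ & triangles \\
$(2,\,5/2]$ & $1/2$ & triangles \\
$(5/2,\,8/3]$ & $3-a$ & triangles \\[.7ex]
$(8/3,\,3]$ & $1/3$ & 5-cliques \\
$(3,\,37/12]$ & $10/3-a$ & 5-cliques \\[.7ex]
$(37/12,\,13/4]$ & $1/4$ & 6-cliques \\
$(13/4,\,7/2]$ & $(4-a)/3$ & 6-cliques \\
$(7/2,\,60/17]$ & $(18-5a)/3$ & 6-cliques \\[.7ex]
$(60/17,\,4)$ & $(4-a)/4$ & 7-cliques \\[.7ex]
$[4,\,\infty]$ & $0$ & degrees \\
\bottomrule
\end{tabular}
\medskip
\caption{\label{tab:Gamma} The gain from adaptive sampling, and a statistic which attains it.}
\end{table}

\begin{theorem}
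\label{the:Main}
Assume \eqref{eq:Regime} and fix $\varepsilon>0$.
\begin{enumerate}[(i)]
\item If $np\gtrsim1$ and $Q\ge Q_*p^{-\varepsilon}$, then $\mu$ can be consistently estimated by a scheme with budget $Q$ and at most three rounds.
\item If $Q\le Q_*p^{\varepsilon}$, then for every $n$ and every scheme with budget $Q$, the total variation distance between the transcripts under $G(n,m,p)$ and $G(n,q)$ tends to zero, and no estimator of $\mu$ is consistent.
\end{enumerate}
\end{theorem}

For example, suppose that $p\asymp1/n$, so that communities have bounded mean size, and that the mean degree is of order $n^b$ with $0\le b<1$. Then $a=1/(1-b)$. For $0<b<3/4$ the cost is polynomially smaller than one row of the adjacency matrix. It is smallest at $b=1/2$, where it equals $n^{3/4+o(1)}$.

\subsection{Nonadaptive sampling and the degree estimator}

Take $k$ node pairs $(u_i,v_i)$ and two node sets $U_1,U_2$ of size $\lfloor\min\{n/4,1/p\}\rfloor$, all disjoint. Inspect all pairs joining a node $u_i$ or $v_i$ to $U_1\cup U_2$, and let $d_l(u)$ be the fraction of $U_l$ adjacent to $u$. Define
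\[
 \hat q=\frac1k\sum_{i=1}^k d_1(u_i),\qquad
 \hat s=\frac1{2k}\sum_{i=1}^k\big(d_1(u_i)-d_1(v_i)\big)\big(d_2(u_i)-d_2(v_i)\big),
\]
and
\begin{equation}
 \label{eq:DegreeEstimator}
 \hat\mu=\big((1-\hat q)\log(1-\hat q)\big)^2/\hat s .
\end{equation}
Like the second estimator of \cite{KL}, this reads $\mu$ from the excess variance of the degrees. Here and below, an estimator takes an arbitrary value when its formula is undefined.

\begin{theorem}
\label{the:Nonadaptive}
Assume \eqref{eq:Regime} and fix $\varepsilon>0$.
\begin{enumerate}[(i)]
\item If $np\gtrsim1$ and $Q\gg Q_0$, then for a suitable $k$ the above scheme has budget $Q$ and \eqref{eq:DegreeEstimator} is consistent.
\item If $Q\le Q_0p^{\varepsilon}$, then no nonadaptive scheme with budget $Q$ admits a consistent estimator.
\item If $\mu\lesssim1$ and $Q\lesssim Q_0$, then no scheme with budget $Q$ admits a consistent estimator.
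\end{enumerate}
\end{theorem}

Hence, for $np\gtrsim1$, adaptivity saves a power of $p$ exactly when $1<a<4$. In the balanced sparse regime the condition $Q\gg n$ is necessary and sufficient, whereas the induced subgraphs of \cite{KL} contain $\gg n^{4/3}$ pairs.

\subsection{Triangle and clique estimators}
\label{sec:Templates}

Let $1<a<4$ and $x=a-\gamma(a)$, so that $Q_*=r^{x+o(1)}$. Let $j\in\{3,5,6,7\}$ be the clique size given by Table~\ref{tab:Gamma}. A \emph{template} consists of disjoint node sets $U_1,\dots,U_j$, where $U_1$ is a single node called the root. The other sizes, rounded up to integers, are
\begin{align*}
 j=3:&\quad |U_2|=|U_3|=r^{1+\sigma}, && \sigma=\max\{(a-1)/2,\ a-3/2\},\\
 j\ge5:&\quad |U_2|=r^{1+\sigma},\quad |U_3|=\dots=|U_j|=r^{x}, && \sigma=\min\{1,\ 4-x\}.
\end{align*}
A \emph{transversal} is a tuple in $U_1\times\dots\times U_j$. Write $U=U_3\cup\dots\cup U_j$. The following rounds reveal all transversals which are cliques.
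\begin{enumerate}
\item Inspect the root against all other nodes of the template. Call its neighbours in $U_2$ \emph{seeds}.
\item Inspect every seed against every neighbour of the root in $U$.
\item If $j\ge5$, inspect for every seed all pairs of common neighbours of the seed and the root in $U$.
\end{enumerate}

Fix a small $\delta>0$. Run these rounds on $\lceil r^\delta\rceil$ disjoint templates, and let $\hat q$ be the fraction of links among $\lceil r^{x+\delta}\rceil$ further disjoint pairs. Let $\hat H$ be the average, over all transversals of all templates, of
\[
 A_{vu}A_{vw}(A_{uw}-\hat q)\quad\text{if }j=3,
 \qquad\quad
 1(\text{clique})-\hat q^{\binom j2}\quad\text{if }j\ge5,
\]
where $(v,u,w)$ is the transversal in the first case. We will see that $\hat H$ estimates $mp^j=\theta^{j-1}/\mu^{j-2}$, which leads to
\begin{equation}
 \label{eq:CliqueEstimator}
 \hat\mu=\big(\hat q^{\,j-1}/\hat H\big)^{1/(j-2)}.
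\end{equation}

The following heuristic explains the shape of $\gamma$. A budget $Q\le q^{-4}$ pays for about $\min\{Qq,\,1/q,\,1/(Qq^4)\}$ seeds, one constraint coming from each round. The community which links a seed to the root has $j-2$ further members in the template with probability about $(Qp)^{j-2}$. This favours small cliques. However, a $j$-clique is more likely to be accidental than to lie in one community when $a>(j+1)/2$. This favours large cliques.

\subsection{Motif frequencies under adaptive sampling}

The lower bound rests on a limit to how far a scheme can inflate motif counts. A \emph{motif} is a fixed graph $F$ with at least one link and no isolated nodes. It has $|F|$ nodes and $\nl F$ links, and $\tau(F)$ is the least number of nodes which cover all its links. A copy of $F$ is \emph{discovered} if all its links have been inspected and found present. Given $N$ and $q$, put $D_i=1+N^{1/2}q^i$ and
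\[
 \rho_1=\frac1N,\qquad \rho_2=\frac{D_2}{N^2q^2},\qquad \rho_3=\frac{D_2D_3}{N^3q^5},
 \qquad \pi(F)=\min_{i\le\min\{\tau(F),3\}}\rho_i .
\]
We write $f\preceq g$ if $f=O(g\log^CN)$ with constants depending only on the motif.

\begin{theorem}
\label{the:Discovery}
Let $1/N\le q\le1$. For any scheme with budget $N$ on $G(N,q)$, the expected number of discovered copies of a motif $F$ is $\preceq N^{|F|}q^{\nl F}\pi(F)$.
\end{theorem}

For $F=K_6$ and $N\le q^{-4}$ the bound is $\preceq N^3q^{10}$. Thus finding a 6-clique takes $q^{-10/3+o(1)}$ inspections, matching the search of \cite{CFGH}. That problem is also the subject of the recent preprint \cite{Cost}, and we claim no priority for this consequence.

\section{Proofs}
\label{sec:Proofs}

Sections \ref{sec:Prelim}--\ref{sec:Cliques} analyse the estimators. There $m,p,q$ denote the true parameters. The sample sizes are computed from the nominal ones, and we only use that they are correct up to bounded factors. Sections \ref{sec:Discovery}--\ref{sec:Comparison} prepare the lower bounds.

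\subsection{Preliminaries}
\label{sec:Prelim}

Let $\bar h$ be the average of a kernel $h(\xi_1,\dots,\xi_j)$ over the product of $j$ independent i.i.d.\ samples of sizes $n_1,\dots,n_j$. Two terms which agree exactly in the coordinates $T$ have covariance $\zeta_T=\Var\E(h\cond\xi_i,\,i\in T)$. Hence
\begin{equation}
 \label{eq:UVar}
 \Var\bar h\ \le\ \sum_{T\ne\emptyset}\frac{\zeta_T}{\prod_{i\in T}n_i}.
\end{equation}

Let $g_v=\pr(A_{vw}=1\cond V_v)=1-(1-p)^{|V_v|}$. Then $\E g_v=q$ and
\begin{equation}
 \label{eq:g}
 g_v\le p|V_v|,\qquad |g_u-g_v|\le p\big||V_u|-|V_v|\big|,\qquad \Var g_v\le p^2\mu .
\end{equation}
The covariance $c_{uv}=\Cov(A_{uw},A_{vw}\cond V_u,V_v)$ equals $(1-p)^{|V_u\cup V_v|}-(1-p)^{|V_u|+|V_v|}$. As $|V_u\cap V_v|$ is binomial with mean $\theta\lesssim1$, this gives
\begin{equation}
 \label{eq:c}
 0\le c_{uv}\le p|V_u\cap V_v|,\qquad \E c_{uv}^2\lesssim p^2\theta .
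\end{equation}

We also need a covering bound in the spirit of \cite{KSS,KL}. If a motif $R$ is contained in $G$, choose for each link an attribute shared by its ends, and group the links by attribute. The union bound yields
\begin{equation}
 \label{eq:Cover}
 \pr(G\supset R)\ \le\ B(R):=\sum_{\mathcal P}\prod_{F\in\mathcal P}mp^{|F|}
 \ =\ \theta^{\nl R}\sum_{\mathcal P}\prod_{F\in\mathcal P}L(F).
\end{equation}
Here $\mathcal P$ ranges over the partitions of the links of $R$, each block is viewed as a motif, and
\[
 L(F)=mp^{|F|}\theta^{-\nl F}=p^{|F|-2}\theta^{1-\nl F}.
\]

\subsection{The degree estimator}

\begin{proof}[of Theorem~\ref{the:Nonadaptive}(i)]
Let $N=|U_1|\asymp1/p$. Then $(1+1/\mu)/N\asymp p+1/m\to0$, and $Q/N\gg1+1/\mu$. We may therefore choose $k$ with
\[
 1+1/\mu\ \ll\ k\ \le\ \min\{n/4,\ Q/(4N)\},
\]
and the scheme fits both the graph and the budget.

The statistic $\hat s$ is the average of $h=\frac12(A_{uw}-A_{vw})(A_{uw'}-A_{vw'})$ over three samples, namely the $k$ pairs $(u,v)$, the nodes $w\in U_1$, and the nodes $w'\in U_2$. Its mean is
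\[
 \Var g_v=(1-2p^2+p^3)^m-(1-p^2)^{2m}\sim(1-q)^2mp^3\asymp p^2\mu .
\]
Put $\nu=\mu^2+\mu$, so that $\E|V_u|^2\le\nu$ and $\E(|V_u|-|V_v|)^4\lesssim\nu$. By \eqref{eq:g}, \eqref{eq:c} and the Cauchy--Schwarz inequality,
\begin{align*}
 \zeta_{uv}&\le\E(g_u-g_v)^4\lesssim p^4\nu, &
 \zeta_{w}&\le\E(p^2|V_w|)^2\le p^4\nu,\\
 \zeta_{uv,w}&\le\E(g_u+g_v)(g_u-g_v)^2\lesssim p^3\nu, &
 \zeta_{w,w'}&\le\E c_{ww'}^2\lesssim p^3\nu,\\
 \zeta_{uv,w,w'}&\le\E(g_u+g_v)^2\lesssim p^2\nu .
\end{align*}
Since $Np\asymp1$, inequality \eqref{eq:UVar} gives
\[
 \Var\hat s/(\E\hat s)^2\lesssim(1+1/\mu)(1/k+1/N)\to0.
\]
Similarly $\Var\hat q\le p^2\mu(1/k+1/N)+q/(kN)\ll q^2$. As $-\log(1-q)\sim\theta$ and $\theta^2/(mp^3)=\mu$, Chebyshev's inequality completes the proof.
\qed
\end{proof}

\subsection{The triangle and clique estimators}
\label{sec:Cliques}

Here $1<a<4$, so that $q=\theta(1+O(\theta))\to0$ and $p=r^{-a+o(1)}$. We write $f\lessapprox g$ for $f\le r^{o(1)}g$. The next two lemmas concern a single template.

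\begin{mylemma}
\label{the:Triangle}
Let $1<a\le8/3$, and let $\bar h$ be the average of $h=A_{vu}A_{vw}(A_{uw}-q)$ over the transversals. Then $\E\bar h\sim mp^3$ and $\Var\bar h\lessapprox(mp^3)^2$, and the expected number of inspections is $\lessapprox r^x$.
\end{mylemma}

\begin{proof}
By \eqref{eq:Cover} a 2-star has probability $O(\theta^2)$. The expected cost is thus $O(r^{1+\sigma}+r^{2\sigma})$, and $\max\{1+\sigma,2\sigma\}=x$ by Table~\ref{tab:Gamma}.

Condition on $V_v$. The nodes $u,w$ share an attribute outside $V_v$ with probability $q_v=1-(1-p^2)^{m-|V_v|}$, independently of $A_{vu}A_{vw}$. With probability $q-q_v$ they are linked only through attributes in $V_v$, and then both are adjacent to $v$. Hence
\[
 \E(h\cond V_v)=g_v^2q_v+(q-q_v)-g_v^2q=(1-g_v^2)(q-q_v).
\]
With $\alpha=|V_v|$ we have $(1-q)(\alpha p^2-\alpha^2p^4)\le q-q_v\le\alpha p^2$ and $g_v\le\alpha p$. Because $\mu\to\infty$, it follows that $\E h=\mu p^2(1+O(\theta))\sim mp^3$ and $\zeta_v\lesssim(mp^3)^2$.

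Next, $\E(h\cond V_v,V_u)=A_{vu}\big(c_{uv}+g_v(g_u-q)\big)$, so that $\zeta_{v,u}\lesssim p^2\theta+\theta^3p$ by \eqref{eq:g} and \eqref{eq:c}. Finally $\zeta_{v,u,w}\le\E h^2\lesssim\theta^3+\theta p$ by \eqref{eq:Cover}. The first sample has size one and $\zeta_T$ increases with $T$, so in \eqref{eq:UVar} it suffices to consider sets containing the root. Since $mp^3=\theta p$,
\[
 \frac{\Var\bar h}{(mp^3)^2}\ \lessapprox\ 1+\frac{1+r^{a-2}}{r^{\sigma}}+\frac{r^{2a-3}+r^{a-1}}{r^{2\sigma}},
\]
which is bounded by the choice of $\sigma$.
\qed
\end{proof}

\begin{mylemma}
\label{the:Clique}
Let $8/3<a<4$, and let $\bar h$ be the fraction of transversals which are cliques. Then $\E\bar h=\theta^{\binom j2}+(1+o(1))mp^j$ and $\Var\bar h\lessapprox(mp^j)^2$, and the expected number of inspections is $\lessapprox r^x$.
\end{mylemma}

\begin{proof}
We have $L(F)=r^{\ell(F)+o(1)}$ with $\ell(F)=\nl F-1-a(|F|-2)$. The function
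\[
 \ell_i=\ell(K_i)=(i-2)\Big(\frac{i+1}2-a\Big)
\]
is convex in $i$. From Table~\ref{tab:Gamma} one checks that
\begin{equation}
 \label{eq:TableFacts}
 a>j/2,\qquad x>7/3,\qquad \ell_j\ge-1/4,\qquad \sigma=(j-2)\gamma(a)+\max\{-\ell_j,0\},
\end{equation}
and that $\sigma>1/2$ whenever $\ell_j<0$. In particular $\ell_2=0$ and $\ell_i<0$ for $3\le i<j$.

Call a block $F$ \emph{heavy} if $\ell(F)>0$. A heavy block has at least $j$ nodes, and hence more than $1+j(j-2)/2$ links. Let $R_t$ be the union of two $j$-cliques with $t$ common nodes. Counting links shows that a partition of $K_j$ has at most one heavy block, and a partition of $R_t$ at most two.

\emph{Cost.} No block with at most four nodes is heavy. By \eqref{eq:Cover}, a 2-star has probability $\lessapprox r^{-2}$, and two triangles with a common link have probability $\lessapprox r^{-5}$. The three rounds therefore have expected costs $\lessapprox r^x$, $r^{1+\sigma+x-2}$ and $r^{1+\sigma+2x-5}$. Each is at most $r^x$ because $\sigma=\min\{1,4-x\}$.

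\emph{Mean.} Write $L=L(K_j)$ and $\eta=\max\{\ell_3,\ell_{j-1},\ell_j-1,-1\}$. In the last sum of \eqref{eq:Cover} for $K_j$, the finest partition contributes $1$ and the coarsest contributes $L$. Every other partition has a block which is neither a single link nor $K_j$, and such blocks have $\ell(F)\le\eta$. As at most one block is heavy, the partition contributes $\lessapprox r^\eta$.

For a lower bound consider two disjoint events. The first is that some attribute is held by all $j$ nodes. It has probability $mp^j(1-O(\theta))$. The second is that every pair of the $j$ nodes shares exactly one attribute and no three share any. It has probability $\theta^{\binom j2}(1-O(\theta+p+1/m))$, where $p$ and $1/m$ are $O(\theta)$. Consequently
\begin{equation}
 \label{eq:Mean}
 \pr(G\supset K_j)\ \text{ and }\ B(K_j)\ \text{ both equal }\ \theta^{\binom j2}\big(1+L+O(r^{\eta+o(1)})\big).
\end{equation}
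If $\ell_j\ge0$, then clearly $\eta<\ell_j$. If $\ell_j<0$, then $a>(j+1)/2$, so $\ell_3,\ell_{j-1}\le-1$ and $\eta=-1<2\ell_j$. Since $\theta^{\binom j2}L=mp^j$, the claim on the mean follows.

\emph{Variance.} For $|T|=t$ we have $\zeta_T=\pr(G\supset R_t)-\pr(G\supset K_j)^2$. Let first $t=1$. If a block has links in both cliques, then splitting it into its two parts multiplies its weight $mp^{|F|}$ by at least $\mu$. Hence $B(R_1)\le B(K_j)^2(1+O(1/\mu))$. As $\mu\gg r$, formula \eqref{eq:Mean} and the bounds on $\eta$ give $\zeta_T\lessapprox(mp^j)^2$.

Now let $2\le t\le j$. We claim that every partition of $R_t$ satisfies
\begin{equation}
 \label{eq:Overlap}
 \sum_{F\in\mathcal P}\ell(F)\ \le\ \max\{0,\ \ell_j,\ 2\ell_j-\ell_t\}.
\end{equation}
Only heavy blocks matter. Two heavy blocks contribute at most
\[
 \nl{R_t}-2-2a(j-2)=2\ell_j-\tbinom t2\le2\ell_j-\ell_t.
\]
Suppose that there is one heavy block $F$, with $i\ge j$ nodes, of which $i_1$ lie only in the first clique and $i_2$ only in the second. From $i_1,i_2\le j-t$ and $i_1+i_2\ge i-t$ we get $i_1i_2\ge(j-t)(i-j)$. Thus $\ell(F)\le\ell_i-(j-t)(i-j)$. This bound is convex in $i$. It equals $\ell_j$ at $i=j$ and $2\ell_j-\ell_t$ at $i=2j-t$, which proves \eqref{eq:Overlap}.

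Any $t$ of the sample sizes have product $\gtrsim r^{1+\sigma+(t-2)x}$. Put
\[
 z_t=1+\sigma+(t-2)x-\tbinom t2=\sigma-(t-2)\gamma(a)-\ell_t .
\]
By \eqref{eq:Cover} and \eqref{eq:Overlap}, the term of $T$ in \eqref{eq:UVar}, divided by $(mp^j)^2$, is
\[
 \lessapprox\ r^{-z_t-\ell_t}+r^{-z_t-\min\{\ell_j,2\ell_j\}}.
\]
By \eqref{eq:TableFacts} we have $z_t+\ell_t\ge0$. The quantity $z_t+\min\{\ell_j,2\ell_j\}$ is concave in $t$ and vanishes at $t=j$. At $t=2$ it is nonnegative, because $z_2=\sigma>0$, and $\sigma>1/2\ge-2\ell_j$ when $\ell_j<0$. So it is nonnegative for all $2\le t\le j$, and the variance bound follows.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Main}(i)]
If $a\notin(1,4)$, apply Theorem~\ref{the:Nonadaptive}(i). Otherwise choose $0<2\delta<\min\{\varepsilon,\gamma(a)\}$ in Section~\ref{sec:Templates}. The scheme uses $O(r^{x+\delta})\ll1/p\lesssim n$ nodes. Its expected cost is $\lessapprox r^{x+\delta}$, while $Q\ge r^{x+2\delta}$. Stopping it when the budget runs out therefore matters with probability $o(1)$.

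Averaging over the independent templates reduces the variances in Lemmas \ref{the:Triangle} and \ref{the:Clique} to $o((mp^j)^2)$. Moreover, $\hat q/q=1+O_p(r^{-(x+\delta-1)/2})$. For $j=3$, replacing $q$ by $\hat q$ changes the average by $O_p(r^{-3-(x+\delta-1)/2})$. This is $o_p(mp^3)$ because $x\ge2a-3$. For $j\ge5$, \eqref{eq:TableFacts} gives
\[
 \hat q^{\binom j2}-\theta^{\binom j2}=O_p\big(\theta^{\binom j2}r^{-2/3}\big)=o_p(mp^j).
\]
Hence $\hat H=(1+o_p(1))mp^j$ in all cases, and \eqref{eq:CliqueEstimator} is consistent.
\qed
\end{proof}

\subsection{Discovered subgraphs}
\label{sec:Discovery}

Call an event \emph{negligible} if its probability decays faster than every power of $N$. All random variables in this subsection and the next are bounded by powers of $N$, so negligible events can be ignored in expectations. The first lemma is standard. Its part (i) uses the moment method of \cite{JOR}.

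\begin{mylemma}
\label{the:Typical}
Fix a motif $F$. Outside a negligible event, $G(N,q)$ has the following properties.
\begin{enumerate}[(i)]
\item For every $W\subset V(F)$ and every injective placement of $W$, the number of injective extensions to $V(F)$ under which all links of $F$ not inside $W$ are present is
\[
 \preceq\ \max_{W\subset W'\subset V(F)}N^{|F|-|W'|}q^{\nl F-\nl{F[W']}}.
\]
\item For every $s$, any $s$ nodes span at most $3s^2q+s\log^2N$ links.
\end{enumerate}
\end{mylemma}

\begin{proof}
(i) Let $Y$ be the number of extensions and $M$ the maximum. Expand $\E Y^k$ as a sum over $k$ extensions, chosen one at a time. Let $W'$ be the set which the next extension maps to nodes already used. There are at most $(k|F|)^{|F|}N^{|F|-|W'|}$ such extensions, and the links not inside $W'$ are new. Hence $\E Y^k\le((2k|F|)^{|F|}M)^k$. Apply Markov's inequality with $k=\lceil\log^2N\rceil$, and take a union bound over the placements.

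(ii) A binomial variable exceeds $z$ with probability at most $2^{-z}$ when $z$ is at least six times its mean. Take a union bound over the at most $N^s$ sets of each size $s$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Discovery}]
Let $\Gamma$ be the graph of discovered links. Their number is stochastically dominated by a binomial variable with mean $Nq\ge1$. So we may assume that $\nl\Gamma\preceq Nq$ and that Lemma~\ref{the:Typical} applies.

\emph{Step 1: small subgraphs.} Recall that the degeneracy of a graph is the largest minimum degree of a subgraph. A graph has an acyclic orientation with outdegrees bounded by its degeneracy, which can be used to count cliques as in \cite{CN}. If a subgraph of $\Gamma$ has $s$ nodes and minimum degree $d\ge1$, then $s\le2\nl\Gamma/d$, and $d\preceq1+sq$ by Lemma~\ref{the:Typical}(ii). So $\Gamma$ has degeneracy $\preceq D_1$, and any subgraph with $\preceq D_i$ nodes has degeneracy $\preceq D_{i+1}$.

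Orient $\Gamma$ accordingly. A triangle consists of a node and a link among its outneighbours, and a 4-clique of a node and a triangle among its outneighbours. An outneighbourhood of size $s$ has degeneracy $\preceq D_2$, so it contains $\preceq sD_2$ links. Repeating the argument inside it shows that it contains $\preceq sD_2D_3$ triangles. A 5-cycle is determined, up to a bounded number of choices, by two disjoint links and an outneighbour of one of their ends. Therefore the numbers of copies in $\Gamma$ satisfy
\begin{equation}
 \label{eq:Small}
 \#K_2\preceq Nq,\quad \#K_3\preceq NqD_2,\quad \#K_4\preceq NqD_2D_3,\quad \#C_5\preceq(Nq)^2D_1 .
\end{equation}

\emph{Step 2: reduction to a core.} Fix $i\le\min\{\tau(F),3\}$. We prove the bound with $\rho_i$ in place of $\pi(F)$. For $i=3$ we may assume that $Nq^2\ge1$, since otherwise $\rho_3\ge\rho_1$. Fix an ordering of the links of $F$, and count the embeddings which are discovered in this order. Let $F'$ be the shortest initial segment with $\tau(F')=i$.

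When the image of $F'$ is completed, the images of the other links have not been inspected. They are all present with conditional probability $q^{\nl F-\nl{F'}}$. Each embedding of $F'$ extends in at most $N^{|F|-|F'|}$ ways. So it suffices to show that $\beta(F')\preceq\rho_i$, where
\[
 \beta(R)=\frac{\text{number of embeddings of $R$ in $\Gamma$}}{N^{|R|}q^{\nl R}} .
\]
For $i=1$ the graph $F'$ is a single link, and this follows from \eqref{eq:Small}.

For $i\ge2$ let $ww'$ be the last link of $F'$. The other links are covered by a set $C$ of $i-1$ nodes, which contains neither $w$ nor $w'$. Call the nodes outside $C\cup\{w,w'\}$ \emph{leaves}. All neighbours of a leaf lie in $C$. By Lemma~\ref{the:Typical}(i), once $C$ is placed, a leaf of degree $d\le i-1$ can be placed in $\preceq Nq^d$ ways. Hence $\beta(F')\preceq\beta(R)$ for every \emph{core} $R$, by which we mean a graph obtained from $F'$ by deleting some leaves.

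\emph{Step 3: finding a good core.} Let $i=2$ and $C=\{u\}$. If $uww'$ is a triangle, it is a core with $\beta\preceq\rho_2$. Otherwise $u$ has a leaf, because $\tau(F')=2$. This gives a core with four nodes, a perfect matching and at most three links, for which $\beta\preceq(Nq)^2/(N^4q^3)\le\rho_2$.

Let $i=3$ and $C=\{u,v\}$. By \eqref{eq:Small} and $D_1\le D_2/q$, each of the following graphs has $\beta\preceq\rho_3$:
\begin{enumerate}[(a)]
\item the 4-clique;
\item five nodes with at most seven links, containing a triangle and a disjoint link;
\item six nodes with at most eight links, containing a perfect matching;
\item the 5-cycle.
\end{enumerate}
We show that one of them is a core. Assume that $u,v,w,w'$ do not form a clique, so that they span at most five links. We repeatedly use that no two nodes cover $F'$. Applied to $\{v,w\}$ and $\{v,w'\}$, this shows that if $u$ has no leaf, then $uww'$ is a triangle. The same holds with $u$ and $v$ exchanged.

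Suppose that one of $uww'$ and $vww'$ is a triangle, say $vww'$. If $u$ has a leaf, we get (b). If not, then $uww'$ is a triangle too, so $uv$ is not a link. As $\{w,w'\}$ is not a cover, $v$ has a leaf, and again we get (b).

Suppose that neither is a triangle. Then $u,v,w,w'$ span at most four links, and both $u$ and $v$ have leaves. If these can be chosen distinct, we get (c). Otherwise there is a single leaf $b$, adjacent to both. If $uv$ is a link, we get (b). If not, then $w$ and $w'$ each have a neighbour in $\{u,v\}$, because $\{b,w'\}$ and $\{b,w\}$ are not covers. As $w$ and $w'$ have no common neighbour, we get (d).
\qed
\end{proof}

For nonadaptive schemes there is a simpler bound. A fixed set of $N$ pairs contains $O(N^{3/2})$ triangles, and every motif other than a star or a triangle has two disjoint links. Hence Theorem~\ref{the:Discovery} holds for such schemes with $\pi$ replaced by
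\begin{equation}
 \label{eq:Pi0}
 \pi_0(F)=
 \begin{cases}
  N^{-1}, & F\text{ a star},\\
  N^{-3/2}, & F\text{ a triangle},\\
  N^{-2}, & \text{otherwise}.
 \end{cases}
\end{equation}
Both $\pi(F)$ and $\pi_0(F)$ are nonincreasing as $F$ grows.

\subsection{Signed subgraph counts}

Consider a deterministic scheme which inspects distinct pairs $f_1,\dots,f_Q$ of $G(N,q)$, where $Q\le N$ and $r=1/q\le N$. Put $\chi_f=rA_f-1$. The \emph{signed count} $X_F$ is the sum of $\prod_{f\in R}\chi_f$ over all copies $R$ of $F$ which consist of inspected pairs, whether these are links or not.

\begin{mylemma}
\label{the:Signed}
For every motif $F$ with at least two links,
\[
 \E|X_F|\preceq N^{|F|}\pi(F),\qquad
 \E X_F^2\preceq rN+N^{|F|}\pi(F)\max_{F'}N^{|F|-|F'|}r^{\nl{F'}},
\]
where $F'$ ranges over the motifs contained in $F$ with at least two links. For nonadaptive schemes the same holds with $\pi_0$ in place of $\pi$.
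\end{mylemma}

\begin{proof}
Add to the graph an independent copy of $G(N,q)$ which the scheme does not see. Let $A^+_f$ be the indicators of the union, and let $\E^+$ denote expectation over the added copy only. Then $\E^+A^+_f$ equals $1$ if $A_f=1$, and $q$ otherwise. Therefore
\begin{equation}
 \label{eq:Sprinkle}
 |\chi_f|\le r\,\E^+A^+_f,\qquad \chi_f^2+r\le2r^2\,\E^+A^+_f .
\end{equation}
Let $\Gamma$ consist of the inspected pairs with $A_f^+=1$, and let $Z$ be the number of copies of $F$ in $\Gamma$. The scheme can be run as a randomised scheme on the union, by thinning the positive answers. The union has link probability $2q-q^2\asymp q$, so Theorem~\ref{the:Discovery} gives $\E Z\preceq N^{|F|}q^{\nl F}\pi(F)$. In the nonadaptive case we use \eqref{eq:Pi0} instead. The first claim now follows from $|X_F|\le r^{\nl F}\E^+Z$.

For the second claim we exploit cancellation in the last two inspected pairs of each copy. For a pair $f$ and a time $s$, let $\kappa_{f,s}=0$ if $f\in\{f_1,\dots,f_s\}$. Otherwise consider the copies of $F$ which contain $f$ and $f_s$ and whose other pairs are among $f_1,\dots,f_{s-1}$. Let $\kappa_{f,s}$ be the sum over these copies of the product of $\chi$ over the other pairs. It is determined by the first $s-1$ answers. Put
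\[
 R_f=\sum_s\chi_{f_s}\kappa_{f,s},\qquad S_f=\sum_s(\chi_{f_s}^2+r)\kappa_{f,s}^2 .
\]
Then $X_F=\sum_t\chi_{f_t}R_{f_t}$, and $R_{f_t}$ is determined by the first $t-1$ answers. Hence $\E X_F^2\le r\,\E\sum_tR_{f_t}^2$.

The scheme may select pairs for which $R_f$ is large, so we need a bound for all pairs at once. For fixed $f$, the sum $R_f$ is a martingale, and $S_f$ bounds the sum of its realised and predictable quadratic variations. The inequality of Bercu and Touati \cite[Theorem 2.1]{BT} states that in this situation
\[
 \pr(|R_f|\ge z,\ S_f\le y)\le2e^{-z^2/(2y)}\qquad\text{for all }y,z>0.
\]
Take a union bound over all $f$ and over the $O(\log N)$ relevant values $y=1,2,4,\dots$. Outside a negligible event we get $R_f^2\le2(1+S_f)\log^2N$ for every $f$. Thus
\begin{equation}
 \label{eq:Second}
 \E X_F^2\preceq rN+r\,\E\sum_tS_{f_t}.
\end{equation}

For distinct pairs $f,f'$, let $Y_{f,f'}$ be the number of copies of $F$ which contain both and whose other pairs lie in $\Gamma$. By \eqref{eq:Sprinkle} and Jensen's inequality, $\kappa_{f,s}^2\le r^{2\nl F-4}\E^+Y_{f,f_s}^2$. Under $\E^+$ the variables $A^+_f$, $A^+_{f'}$ and $Y_{f,f'}$ are independent. Applying the second bound of \eqref{eq:Sprinkle} to both $f_s$ and $f_t$, we obtain
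\[
 r\sum_tS_{f_t}\ \le\ 4r^{2\nl F}\,\E^+\!\!\sum_{f\ne f'\in\Gamma}\!Y_{f,f'}^2
 \ \lesssim\ r^{2\nl F}\,\E^+\Big(Z\max_{f\ne f'}Y_{f,f'}\Big).
\]
Apply Lemma~\ref{the:Typical}(i) to the union, with $W$ the set of ends of two links of $F$. Outside a negligible event, the maximum is $\preceq\max_{F'}N^{|F|-|F'|}q^{\nl F-\nl{F'}}$. Here isolated nodes of $F[W']$ may be dropped, as this only increases the bound. Inserting this and the bound on $\E Z$ into \eqref{eq:Second} completes the proof.
\qed
\end{proof}

\subsection{Comparison with an Erd\H{o}s--R\'enyi graph}
\label{sec:Comparison}

\begin{mylemma}
\label{the:Comparison}
Assume \eqref{eq:Regime}, and let $N=2Q\ge2$ satisfy $Np\lesssim p^\varepsilon$ for a fixed $\varepsilon\in(0,1)$. There is $q^\circ\asymp q$ such that for every scheme with budget $Q$, the total variation distance between the transcripts under $G(n,m,p)$ and $G(n,1-e^{-\theta})$ is at most
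\[
 o(1)+\sum_F mp^{|F|}\sup\E|X_F| .
\]
The sum is over the isomorphism types of motifs with at least two links and at most $J=\lceil3/\varepsilon\rceil$ nodes. The supremum is over deterministic schemes which inspect $Q$ distinct pairs of $G(N,q^\circ)$. If the given scheme is nonadaptive, it may be restricted to nonadaptive schemes.
\end{mylemma}

\begin{proof}
By conditioning on its randomness and adding inspections, we may assume that the scheme is deterministic and inspects exactly $Q$ distinct pairs. It touches at most $N$ nodes. Both models are exchangeable and consistent under restriction to fewer nodes. Relabelling the nodes in order of first use, we may therefore take $n=N$.

The number of attributes with at least two holders is binomial, with success probability at most $(Np)^2$. A binomial law and the Poisson law with the same mean differ in total variation by at most the success probability \cite{BH}. So at a cost of $o(1)$, each node set $S$ with $|S|\ge2$ is the holder set of an independent Poisson number of attributes, with mean
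\[
 w_{|S|}=mp^{|S|}(1-p)^{N-|S|}.
\]
Note that $\sum_{S\supset W}w_{|S|}=mp^{|W|}$ for $|W|\ge2$, and that $w_2\sim\theta$.

For $0\le s\le1$ define a graph $G_s$ as follows. Independently, each set $S$ with $|S|\ge3$ is made a clique with probability $1-e^{-sw_{|S|}}$, and each pair is linked with probability $1-e^{-w_2-(1-s)(\theta-w_2)}$. Then $G_1$ is the Poissonised intersection graph and $G_0=G(N,1-e^{-\theta})$. Let $\phi$ be the indicator of a set of transcripts, viewed as a function of the graph, and let $K_S$ be the clique on $S$. Differentiating with respect to the Poisson means gives
\begin{equation}
 \label{eq:Derivative}
 \frac{d}{ds}\E\phi(G_s)=\sum_{|S|\ge3}w_{|S|}\,
 \E\Big[\phi(G_s\cup K_S)-\phi(G_s)-\sum_{f\in K_S}\big(\phi(G_s\cup f)-\phi(G_s)\big)\Big].
\end{equation}
The sets with $|S|>J$ contribute $O\big(m\sum_{i>J}i^2(Np)^i/i!\big)=O(mp^3)=o(1)$.

For every $s$ we can write $G_s=G^\circ\cup G'$, where $G^\circ=G(N,q^\circ)$ with $q^\circ=1-e^{-w_2}\asymp q$, and $G'$ is independent of $G^\circ$. Condition on $G'$. Then $\psi(\cdot)=\phi(\cdot\cup G')$ is a function of the transcript of another scheme, run on $G^\circ$, which is nonadaptive if the original one is. The likelihood ratio of this transcript under $G^\circ\cup K_S$ with respect to $G^\circ$ is $\prod(1+\chi_f)$, taken over the inspected pairs in $S$.

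Expand this product. The subtracted terms in \eqref{eq:Derivative} cancel its constant and linear parts. Summing over $3\le|S|\le J$ therefore gives $\E\big[\psi(G^\circ)\sum_Fb_FX_F\big]$, where $b_F$ is the sum of $w_{|S|}$ over the sets $S$ of size at most $J$ which contain $|F|$ given nodes. Since $0\le b_F\le mp^{|F|}$ and $|\psi|\le1$, integrating over $s$ proves the lemma.
\qed
\end{proof}

\subsection{Proofs of the lower bounds}

The parameter pairs $(m,p)$ and $(4m,p/2)$ have the same $\theta$ and $a$, and the same $Q_0$ and $Q_*$ up to bounded factors. Their attribute intensities differ by a factor of two. To rule out consistent estimation, it suffices to show that their transcripts cannot be told apart with vanishing error probability.

\begin{proof}[of Theorem~\ref{the:Main}(ii)]
Suppose that $a\le1$. Then $Qq\to0$. Apply the union bound to the pairs which the scheme inspects when all answers are negative. It shows that with high probability no link is found under any of the models, and the claims follow.

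Let $a>1$. We may decrease $\varepsilon$ and increase the budget, so let $\varepsilon$ be small and $N=2Q=2\lfloor Q_*p^\varepsilon\rfloor$. Then $Np\le2p^\varepsilon$ and $Nq\to\infty$. We show that the bound of Lemma~\ref{the:Comparison} tends to zero. This proves the first claim, because $q=1-e^{-\theta}+O(p^2)$ and $Qp^2\to0$. Applied also to $(4m,p/2)$, with a smaller $\varepsilon$, it proves the second.

Replacing $q^\circ$ by $q$ changes the bounds of Lemma~\ref{the:Signed} by bounded factors. Define
\[
 M(F)=m(Np)^{|F|}\pi(F)\asymp N^2q\,\pi(F)\,(Np)^{|F|-2},
 \qquad I(F)=M(F)\min\{1,L(F)\}.
\]
As $Np\le1$, Lemma~\ref{the:Signed} gives
\[
 mp^{|F|}\E|X_F|\preceq M(F),\qquad
 \big(mp^{|F|}\big)^2\E X_F^2\preceq Np^2+M(F)\max_{F'}L(F').
\]
Let $F'$ attain the maximum, and note that $M(F)\le M(F')$. Use the first bound if $L(F')\ge1$ and the second otherwise. This yields
\[
 mp^{|F|}\E|X_F|\preceq p^{1/2}+I(F')+I(F')^{1/2}.
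\]
So it suffices to show that for every motif $F$ with at least two links, $I(F)$ is at most a positive power of $p$.

Write $i=|F|\ge3$. The motif has $i-1$ links if $\tau(F)=1$, at most $2i-3$ links if $\tau(F)=2$, and at most $\binom i2$ links in general. In these three cases, respectively,
\begin{equation}
 \label{eq:LBounds}
 L(F)\lesssim(pr)^{i-2},\qquad L(F)\lesssim(pr^2)^{i-2},\qquad L(F)\lesssim(pr^{(i+1)/2})^{i-2}.
\end{equation}

\emph{The case $4<a\le\infty$.} For small $\varepsilon$ we have $r^4\le N\le1/p$, so that $D_2\asymp N^{1/2}q^2$. Then
\[
 N^2q\rho_1=Nq,\qquad N^2q\rho_2\asymp N^{1/2}q,\qquad N^2q\rho_3\asymp r^2N^{-1/2}+q\le2 .
\]
By \eqref{eq:LBounds}, $L(F)\lesssim r/N$ if $\tau(F)=1$, and $L(F)\lesssim r^2/N$ if $\tau(F)=2$. Hence $I(F)\lesssim Np\lesssim p^\varepsilon$ in all cases.

\emph{The case $1<a\le4$.} Now $N=r^{a-y+o(1)}$ and $Np=r^{-y+o(1)}$, where $y=\gamma(a)+a\varepsilon>\gamma(a)$. The factors $D_2$ and $D_3$ are bounded. Put $c_i=\max\{a-(i+1)/2,\,0\}$. By \eqref{eq:LBounds}, $I(F)\le r^{\omega+o(1)}$ with
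\[
 \omega=
 \begin{cases}
  -2y, & \tau(F)=1,\\
  \min\{a-y-1,\ 1\}-(y+c_3), & \tau(F)=2,\\
  \min\{a-y-1,\ 1,\ 4-a+y\}-(i-2)(y+c_i), & \tau(F)\ge3.
 \end{cases}
\]
In the first case $\omega<0$. In the other cases, $\omega\ge0$ would imply
\begin{align*}
 y&\le\min\{(a-1)/2,\ 1/2,\ 3-a\} &&\text{if $\tau(F)=2$ or $i=4$},\\
 y&\le\min\{(a-1)/4,\ 1/3,\ 10/3-a\} &&\text{if $\tau(F)\ge3$, $i=5$},\\
 y&\le\min\{(a-1)/5,\ 1/4,\ (4-a)/3,\ (18-5a)/3\} &&\text{if $\tau(F)\ge3$, $i=6$},\\
 y&\le\min\{(a-1)/6,\ 1/5,\ (4-a)/4\} &&\text{if $\tau(F)\ge3$, $i\ge7$}.
\end{align*}
On $[1,4]$ the largest of the four right sides is exactly the function $\gamma(a)$ of Table~\ref{tab:Gamma}. As $y>\gamma(a)$, we conclude that $\omega<0$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Nonadaptive}(ii) and (iii)]
(ii) For $a\le1$ this is contained in Theorem~\ref{the:Main}(ii). For $a>1$, repeat the reduction in the previous proof with $N=2\lfloor p^{-1+\varepsilon}\rfloor$ and with $\pi_0$ in place of $\pi$. A star has $I(F)\lesssim Nq\cdot Np\cdot pr=(Np)^2$. A triangle has
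\[
 I(F)\lesssim N^{1/2}q\cdot Np\cdot\min\{1,pr^2\}\le N^{1/2}q\cdot Np\cdot p^{1/2}r=(Np)^{3/2}.
\]
Every other motif has $I(F)\lesssim Np$. Each of these is $O(p^\varepsilon)$, as required.

(iii) Here $q\to0$ and $Q\lesssim1/q$. The absence of a link is a decreasing event in the attribute indicators. By Harris's inequality, such events are positively correlated. So, given the randomness of the scheme, all answers are negative with probability at least $(1-q)^Q$. This is bounded away from zero for both $(m,p)$ and $(4m,p/2)$. On this transcript an estimator cannot be close to both $\mu$ and $2\mu$.
\qed
\end{proof}

\section{Conclusions}
\label{sec:Conclusions}

We determined, up to a factor $p^{o(1)}$, how many node pairs an adaptive observer must inspect to estimate the attribute intensity of a binomial random intersection graph. The result holds when $m\gg1$, $mp^2\lesssim1$ and $np\gtrsim1$, and the orders of magnitude of $m$ and $p$ are known. In this setting moment estimators attain the optimal exponent throughout, and more than three rounds never improve it. Between $a=8/3$ and $a=4$ the estimators which attain it count cliques of five, six and seven nodes.

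Several questions remain open. The factor $p^{o(1)}$ has been removed only for bounded $\mu$. When $np\ll1$ our lower bound still holds, but we have not determined the optimal cost. It would also be interesting to find a scheme which needs no prior knowledge of the orders of magnitude, and to treat cost models in which neighbour lists are cheap.

\end{document}
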